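# A short convergence proof, with the sharp step-size restriction, for a subgradient extragradient method for split systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorem of Sripattanet and Kangtunyakarn for the split modified system of variational inequality problems. The setting consists of inverse strongly monotone operators and a nonexpansive mapping in real Hilbert spaces, and a common solution is assumed to exist. The proof rests on one inequality with five nonnegative terms. The published statement needs a correction: the step size $\zeta$ must also be smaller than the inverse strong monotonicity constant $d_1$ of the first operator. We prove every conclusion of the theorem for all its admissible parameters with $\zeta<d_1$, and give a counterexample for each $\zeta\ge d_1$.

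**MSC:** 47H09; 47J25; 90C33

**Keywords:** Subgradient extragradient method; Split variational inequality; Fixed point; Fejér monotonicity

## 1 Introduction

Throughout, $H_1,H_2$ are real Hilbert spaces, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty, closed and convex, and $A:H_1\to H_2$ is bounded and linear. A mapping $S$ is *nonexpansive* if it is $1$-Lipschitz, and $F(S)$ stands for its fixed point set. The variational inequality for an operator $D$ on $C$ has the solution set

$$VI(C,D)=\{p\in C:\langle Dp,z-p\rangle\ge0\ \text{ for all } z\in C\}.$$

Korpelevich's extragradient method [9] approaches this set with two projections onto $C$ per step. Censor, Gibali and Reich [6] showed that a half-space can take the place of $C$ in the second projection. Following Nadezhkina and Takahashi [10], they also combined this step with a nonexpansive mapping. In [7] they introduced split variational inequalities, in which two problems are linked by $A$.

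Sripattanet and Kangtunyakarn [12, 13] consider three operators $D_i$ in $H_1$ and three operators $\bar D_i$ in $H_2$. For $\zeta,\bar\zeta>0$, put

$$G_i=P_C(I-\zeta D_i),\qquad \bar G_i=P_Q(I-\bar\zeta\bar D_i),\qquad i=1,2,3,$$

where $P$ denotes the metric projection, and fix $a\in[0,1)$. In fixed point form, their *split modified system of variational inequality problems* (SMSVIP) asks for a triple $(x,y,z)$ with

$$x=G_1(ax+(1-a)y),\qquad y=G_2(ax+(1-a)z),\qquad z=G_3x, \tag{1}$$

such that $(Ax,Ay,Az)$ satisfies the same equations with $\bar G_i$ in place of $G_i$. Set

$$N=aI+(1-a)G_2\big(aI+(1-a)G_3\big), \tag{2}$$

and define $\bar N$ in the same way from $\bar G_2,\bar G_3$. The mappings called $M_C$ and $M_Q$ in [13] are $G_1N$ and $\bar G_1\bar N$, and the method studied there is the following.

**Algorithm 1.** Starting from $x_1\in H_1$, compute

$$
\begin{aligned}
W_n&=x_n-\eta A^*(Ax_n-\bar G_1\bar NAx_n),\qquad T_n=NW_n,\qquad y_n=G_1T_n,\\
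Q_n&=\{z\in H_1:\langle T_n-\zeta D_1T_n-y_n,\ y_n-z\rangle\ge0\},\\
k_n&=P_{Q_n}(T_n-\zeta D_1y_n),\qquad x_{n+1}=\alpha_nT_n+(1-\alpha_n)Sk_n.
\end{aligned}
$$

For $d_i$-inverse strongly monotone $D_i$, Theorem 3.1 of [13] asserts weak convergence when $0<\zeta<2\min_i d_i$. **That range is too large:** the assertion fails for every $\zeta\ge d_1$ (Example 5.1). The argument in [13] itself needs $1-\zeta/d_1>0$ to pass from its formula (13) to its formula (15). We prove the theorem for all the remaining parameters, and also allow the endpoint $\eta=1/\|A\|^2$.

The only earlier proof known to us is the original one. It runs through thirty numbered formulas and uses four lemmas on the composite mappings, three of them imported from [12]. The closest general theory is that of Cegielski, Reich and Zalas [4, 5], from which another proof could be assembled. That route needs the classical facts in Lemmas 2.2 and 2.4 below. It also needs theorems which identify fixed point sets, and preserve strong quasi-nonexpansiveness and demiclosedness, under products, convex combinations and the Landweber transform.

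Our proof needs none of those additional theorems. We never show that a composite mapping such as $M_Q$ is nonexpansive or demiclosed, and we never determine its fixed points. We record only how much each step lowers the squared distance to a solution. The decrease achieved in $H_2$ passes to $H_1$ with the factor $\eta$, so one inequality controls all seven mappings $S,G_i,\bar G_i$. Adding up such decreases is a standard device (see [4, Facts 2.7 and 2.8]), and the one-step estimates are known. Our contribution is the shorter argument and the corrected range of $\zeta$.

## 2 Preliminaries

Let $H$ be a real Hilbert space. The arrows $\to$ and $\rightharpoonup$ indicate norm and weak convergence. We write $u_n\approx v_n$ if $u_n-v_n\to0$. This is an equivalence relation, and Lipschitz mappings preserve it.

For a nonempty closed convex set $K\subseteq H$, the point $P_Ku$ is the unique point of $K$ satisfying

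$$\langle u-P_Ku,\ P_Ku-z\rangle\ge0\qquad(z\in K). \tag{3}$$

In particular, $F(P_K(I-\lambda D))=VI(K,D)$ for $\lambda>0$. Recall also that the fixed point set of a nonexpansive mapping on $H$ is closed and convex.

Moving from $u$ to $v$ lowers the squared distance to $p$ by

$$\Delta_p(u,v):=\|u-p\|^2-\|v-p\|^2=2\langle u-v,u-p\rangle-\|u-v\|^2. \tag{4}$$

This quantity is additive, $\Delta_p(u,w)=\Delta_p(u,v)+\Delta_p(v,w)$, and (4) gives

$$\Delta_p\big(u,\ tu+(1-t)v\big)=(1-t)\Delta_p(u,v)+t(1-t)\|u-v\|^2. \tag{5}$$

**Definition 2.1.** For $\delta>0$, an operator $D$ is *$\delta$-inverse strongly monotone* if $\langle Du-Dv,u-v\rangle\ge\delta\|Du-Dv\|^2$ for all $u,v$. Such an operator is monotone and $1/\delta$-Lipschitz.

Part (i) of the next lemma expresses the familiar averagedness of the projected gradient step (see [3, Chaps. 4 and 26]). Part (ii) is the basic estimate of [6].

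**Lemma 2.2.** *Let $D:H\to H$ be $\delta$-inverse strongly monotone, $0<\lambda<2\delta$, $G=P_K(I-\lambda D)$, $p\in VI(K,D)$ and $u\in H$.*

(i) *$G$ is nonexpansive, and $\Delta_p(u,Gu)\ge\big(1-\frac{\lambda}{2\delta}\big)\|u-Gu\|^2$.*

(ii) *If $y=Gu$, $K'=\{z:\langle u-\lambda Du-y,y-z\rangle\ge0\}$ and $k=P_{K'}(u-\lambda Dy)$, then*

$$\Delta_p(u,k)\ge\Big(1-\frac\lambda\delta\Big)\big(\|u-y\|^2+\|y-k\|^2\big).$$

*Proof.* (i) For $v\in H$, put $g=Du-Dv$, $h=Gu-Gv$ and $r=u-v-h$. Adding (3) for the two projections gives $\langle r-\lambda g,h\rangle\ge0$. Hence

$$\langle r,h\rangle\ge\lambda\langle g,u-v-r\rangle\ge\lambda\big(\delta\|g\|^2-\|g\|\|r\|\big)\ge-\frac{\lambda}{4\delta}\|r\|^2.$$

Thus $\|u-v\|^2-\|h\|^2=\|r\|^2+2\langle r,h\rangle\ge(1-\frac\lambda{2\delta})\|r\|^2$. So $G$ is nonexpansive, and the choice $v=p$ gives the estimate.

(ii) By (3), $p\in K\subseteq K'$. Property (3) for $K'$, the inclusion $k\in K'$, and monotonicity give, respectively,

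$$\langle u-\lambda Dy-k,k-p\rangle\ge0,\qquad \langle u-\lambda Du-y,y-k\rangle\ge0,\qquad \lambda\langle Dy,y-p\rangle\ge\lambda\langle Dp,y-p\rangle\ge0.$$

Adding them, we get

$$2\langle u-k,k-p\rangle+2\langle u-y,y-k\rangle\ge2\lambda\langle Du-Dy,y-k\rangle.$$

The left side equals $\Delta_p(u,k)-\|u-y\|^2-\|y-k\|^2$. The right side is at least $-\frac\lambda\delta(\|u-y\|^2+\|y-k\|^2)$, since $D$ is $1/\delta$-Lipschitz. □

**Lemma 2.3.** *Let $G_2,G_3$ be mappings of the kind in Lemma 2.2 with a common fixed point $p$, and define $N$ by (2) with $a\in[0,1)$. Then $\Delta_p(u,Nu)\ge0$ for all $u$. If $\Delta_p(u_n,Nu_n)\to0$, then $u_n\approx Nu_n\approx G_2u_n\approx G_3u_n$.*

*Proof.* Put $v=au+(1-a)G_3u$. By (5) and additivity,

$$\Delta_p(u,Nu)\ge(1-a)\Delta_p(u,G_2v)\ge(1-a)^2\Delta_p(u,G_3u)+(1-a)\Delta_p(v,G_2v).$$

Both terms on the right are nonnegative by Lemma 2.2(i). If the left side tends to $0$ along $\{u_n\}$, that lemma gives $G_3u_n\approx u_n$ and $G_2v_n\approx v_n$. The first relation yields $v_n\approx u_n$. Therefore $G_2u_n\approx G_2v_n\approx u_n$, and $Nu_n=au_n+(1-a)G_2v_n\approx u_n$. □

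The last lemma consists of the demiclosedness principle [11] and the standard criterion for Fejér monotone sequences ([2, Theorem 2.16], [14, Lemma 3.2]). We include their proofs for completeness.

**Lemma 2.4.** (i) *If $R:H\to H$ is nonexpansive, $u_n\rightharpoonup u$ and $u_n\approx Ru_n$, then $Ru=u$.*

(ii) *Let $K$ be nonempty, closed and convex. Suppose that $\|x_n-p\|$ is nonincreasing for every $p\in K$, and that all weak subsequential limits of $\{x_n\}$ lie in $K$. Then $P_Kx_n\to x_0$ and $x_n\rightharpoonup x_0$ for some $x_0\in K$.*

*Proof.* (i) The sequence is bounded and $\|u_n-Ru\|\le\|u_n-u\|+o(1)$. Hence $\|u-Ru\|^2=\lim(\|u_n-Ru\|^2-\|u_n-u\|^2)\le0$.

(ii) Put $q_n=P_Kx_n$ and $e_n=\|x_n-q_n\|^2$. For $m\ge n$, (3) and the hypothesis give

$$\|q_m-q_n\|^2\le\|x_m-q_n\|^2-e_m\le e_n-e_m.$$

So $\{e_n\}$ is nonincreasing and $\{q_n\}$ is Cauchy, with a limit $x_0\in K$. If a subsequence of $\{x_n\}$ tends weakly to $z$, then $z\in K$, and $\langle x_n-q_n,q_n-z\rangle\ge0$ yields $-\|z-x_0\|^2\ge0$ in the limit. Since $\{x_n\}$ is bounded, $x_n\rightharpoonup x_0$. □

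## 3 Main results

**Theorem 3.1.** *Let $S:H_1\to H_1$ be nonexpansive. For $i=1,2,3$, let $D_i:H_1\to H_1$ and $\bar D_i:H_2\to H_2$ be inverse strongly monotone with constants $d_i$ and $\bar d_i$. Let $L=\|A\|^2$ be the spectral radius of $A^*A$. Suppose that*

(i) *$\Im:=F(S)\cap\bigcap_{i=1}^3\{w\in VI(C,D_i):Aw\in VI(Q,\bar D_i)\}\ne\emptyset$;*

(ii) *$\alpha_n\in[c,d]\subset(0,1)$, $a\in[0,1)$, $\eta>0$ and $\eta L\le1$;*

(iii) *$0<\zeta<\min\{d_1,2d_2,2d_3\}$ and $0<\bar\zeta<2\min\{\bar d_1,\bar d_2,\bar d_3\}$.*

*Then, in Algorithm 1, $P_\Im x_n$ converges in norm to a point $x_0\in\Im$, and both $\{x_n\}$ and $\{y_n\}$ converge weakly to $x_0$. With $z_0=G_3x_0$ and $y_0=G_2(ax_0+(1-a)z_0)$, the triple $(x_0,y_0,z_0)$ solves the SMSVIP.*

*Proof.* A point $p$ lies in $\Im$ exactly when $S,G_1,G_2,G_3$ fix $p$ and $\bar G_1,\bar G_2,\bar G_3$ fix $Ap$. These seven mappings are nonexpansive, so $\Im$ is closed and convex.

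Fix $p\in\Im$, and put $\bar T_n=\bar NAx_n$ and $r_n=Ax_n-\bar G_1\bar T_n$. Since $x_n-W_n=\eta A^*r_n$ and $\eta\|A^*r_n\|^2\le\|r_n\|^2$, formula (4) gives

$$\Delta_p(x_n,W_n)\ge\eta\big(2\langle r_n,Ax_n-Ap\rangle-\|r_n\|^2\big)=\eta\,\Delta_{Ap}(Ax_n,\bar G_1\bar T_n).$$

Now add the decreases along the path $x_n,W_n,T_n,x_{n+1}$. On the last step, use (5) and $\|Sk_n-p\|\le\|k_n-p\|$. The result is

$$
\begin{aligned}
\Delta_p(x_n,x_{n+1})\ge{}&\eta\,\Delta_{Ap}(Ax_n,\bar T_n)+\eta\,\Delta_{Ap}(\bar T_n,\bar G_1\bar T_n)+\Delta_p(W_n,T_n)\\
&+(1-\alpha_n)\Delta_p(T_n,k_n)+\alpha_n(1-\alpha_n)\|T_n-Sk_n\|^2.
\end{aligned}\tag{6}
$$

By Lemmas 2.2 and 2.3, all five terms are nonnegative; for the fourth we use $\zeta<d_1$. Hence $\|x_n-p\|$ is nonincreasing, so the left side of (6) tends to $0$, and so does each term. The coefficients are bounded away from $0$. Taking the terms in order, we obtain the following.

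1. By Lemma 2.3, $Ax_n\approx\bar T_n\approx\bar G_2Ax_n\approx\bar G_3Ax_n$.
2. By Lemma 2.2(i), $\bar T_n\approx\bar G_1\bar T_n$. Hence $Ax_n\approx\bar G_1Ax_n$ and $r_n\to0$, so $W_n\approx x_n$.
3. By Lemma 2.3 applied to $W_n\approx x_n$, we have $x_n\approx T_n\approx G_2x_n\approx G_3x_n$.
4. By Lemma 2.2(ii), $T_n\approx y_n\approx k_n$. Hence $x_n\approx y_n=G_1T_n\approx G_1x_n$.
5. Finally, $x_n\approx T_n\approx Sk_n\approx Sx_n$.

If $x_{n_j}\rightharpoonup z$, then $Ax_{n_j}\rightharpoonup Az$, and Lemma 2.4(i), applied to each of the seven mappings, gives $z\in\Im$. By Lemma 2.4(ii), $P_\Im x_n\to x_0\in\Im$ and $x_n\rightharpoonup x_0$. Since $y_n\approx x_n$, also $y_n\rightharpoonup x_0$.

Every $G_i$ fixes $x_0$ and every $\bar G_i$ fixes $Ax_0$. So $y_0=z_0=x_0$, and (1) holds in both spaces. □

**Remark 1 (Domains).** In [13] the mappings $S,D_i,\bar D_i$ are declared on $C$ or $Q$, but the algorithm evaluates them at points that may lie outside these sets. We therefore defined them on the whole spaces, and this loses no generality. By the Kirszbraun–Valentine theorem [15], a nonexpansive mapping from any subset of a Hilbert space into that space extends to a nonexpansive mapping on the whole space. An operator $D$ is $\delta$-inverse strongly monotone exactly when $I-2\delta D$ is nonexpansive, so it too extends, with the same constant. These extensions change neither $\Im$ nor any iterate that was already defined. Thus Theorem 3.1 also holds for mappings given only on $C$ and $Q$, or on larger sets, whenever the iteration makes sense.

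**Remark 2.** The restriction $\zeta<d_1$ enters only through the fourth term of (6). If Algorithm 1 is modified by setting $k_n=y_n$, then Lemma 2.2(i) handles that term. The same proof then gives the conclusions of Theorem 3.1 for the modified algorithm on the whole range $0<\zeta<2\min_i d_i$.

## 4 Application

The split minimization result [13, Theorem 4.3] follows, with the same correction to the step size.

**Theorem 4.1.** *For $i=1,2,3$, let $f_i:H_1\to\mathbb R$ and $\bar f_i:H_2\to\mathbb R$ be convex and Fréchet differentiable. Suppose that the hypotheses of Theorem 3.1 hold with $D_i=\nabla f_i$ and $\bar D_i=\nabla\bar f_i$. Then the conclusions of that theorem hold, and*

$$\Im=\{x\in F(S): x\in\operatorname*{argmin}_C f_i\ \text{ and }\ Ax\in\operatorname*{argmin}_Q\bar f_i\ \text{ for } i=1,2,3\}.$$

*Proof.* For convex differentiable $f$ and closed convex $K$, the first-order optimality condition says that $\operatorname{argmin}_Kf=VI(K,\nabla f)$. Now apply Theorem 3.1. □

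## 5 Example and numerical results

Long extragradient steps are known to fail for multiples of the identity; see, for instance, [8, Theorem 4.3]. The same obstruction occurs within the hypotheses of [13].

**Example 5.1.** Take $H_1=H_2=C=Q=\mathbb R$ and $A=S=I$. Let $D_1x=x/d_1$, which is $d_1$-inverse strongly monotone. Let the other five operators be zero, so that they are inverse strongly monotone with any prescribed constants. Then $\Im=\{0\}$.

Put $s=\zeta/d_1$. For any $a$, $\eta$ and $\bar\zeta$, Algorithm 1 gives

$$W_n=T_n=x_n,\qquad y_n=(1-s)x_n,\qquad Q_n=\mathbb R,\qquad k_n=(1-s+s^2)x_n,$$

and therefore

$$x_{n+1}=\big(1+(1-\alpha_n)s(s-1)\big)x_n.$$

Start from $x_1=1$. If $\zeta=d_1$, then $x_n=1\notin\Im$ for every $n$. If $\zeta>d_1$, then $x_n\to\infty$, because $1-\alpha_n\ge1-d>0$.

So the conclusion of [13, Theorem 3.1] fails for each $\zeta\ge d_1$. All six operators are gradients of convex functions, so the restriction is needed in Theorem 4.1 as well.

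Table 1 uses $d_i=\bar d_i=1$ and $\alpha_n=1/2$. All three step sizes lie in the interval $(0,2)$ permitted in [13].

**Table 1.** Values of $x_n$ in Example 5.1

| $n$ | $\zeta=1/2$ | $\zeta=1$ | $\zeta=3/2$ |
|---|---|---|---|
| 1 | 1.0000 | 1 | 1.0000 |
| 2 | 0.8750 | 1 | 1.3750 |
| 5 | 0.5862 | 1 | 3.5745 |
| 10 | 0.3007 | 1 | 17.5681 |
| general | $(7/8)^{n-1}$ | $1$ | $(11/8)^{n-1}$ |
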